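\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\mb}{\mathbf}
\newcommand{\Ef}{\mathbb{E}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{A short proof of convergence of the maximum likelihood estimator under the $2$-state symmetric model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate at which a binary trait changes along a phylogenetic tree is usually estimated by maximum likelihood.
For the $2$-state symmetric model, Ho, Dinh, Matsen and Suchard proved that this estimate converges to the true rate as the number $n$ of species grows, and they bounded its error under two conditions on the tree.
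We give a short proof of their theorem, whose only outside ingredient is Hoeffding's inequality.
The proof rounds the estimate to a grid and uses a change of measure to show that the rounded value correctly predicts how often paired species differ.
It needs neither the mean nor the variance of the log-likelihood.
It also gives a stronger result: the condition on short edges can be dropped, and the error is $O(\sqrt{\log n/n})$, whereas the original bound decays more slowly than $n^{-1/20}$.
One further lemma removes the logarithm.
\end{abstract}

\section{Introduction}

Comparative studies commonly fit models of trait evolution with the \emph{maximum likelihood estimator} (MLE).
When a single trait is recorded for $n$ related species, the data form one dependent sample, so it is not automatic that the MLE is \emph{consistent}, meaning that its error tends to zero in probability as $n$ grows.
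Consistency can fail for ancestral states \citep{li2008}, for regression coefficients under Brownian motion \citep{ane2008}, and for the optimum of an Ornstein-Uhlenbeck process \citep{ho2013}.

For the transition rate of the $2$-state symmetric model, \citet{ho2019} proved consistency together with an error bound.
They first bound the Kullback-Leibler divergence from below by means of independent squared contrasts, adapting the contrasts of \citet{felsenstein1985} and \citet{ane2017}.
Most of their work then goes into the variance of the log-likelihood ratio.
They reroot the tree at a separating edge, factor the likelihood approximately over the two sides, and control the accumulated error by induction.
We know of no other proof of their theorem.

A different way to study an estimator is to combine tests with a finite net of parameter values, an idea that goes back to \citet{lecam1973} and \citet{birge1983}.
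Its closest use to ours is by \citet[Section 2.3]{roch2017}, who study maximum likelihood reconstruction of a tree from many independent sites.
They rule out each wrong tree with a test and take a union bound over a discretized set of trees.
One of their tests, taken from \citet{mossel2012}, is an average over pairs of leaves.
Similarly, \citet{acharya2017} transfer guarantees from an auxiliary estimator to maximum likelihood, and \citet{han2020} sharpen this transfer by rounding the maximizer to a finite cover.

In this paper, we show that this known principle gives the theorem of \citet{ho2019} in about a page.
We keep two elementary ideas from their paper, the squared contrasts and the edge-by-edge comparison of likelihoods, and prove what we need of each.
Section \ref{sec:model} describes the model, and Section \ref{sec:main} states and proves the theorem in a stronger form.
Section \ref{sec:app}, which the main proof does not use, shows that neither of the original conditions is necessary for consistency and obtains the rate $n^{-1/2}$.

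\section{Properties of the $2$-state symmetric model}
\label{sec:model}

Let $\tree$ be a rooted bifurcating tree with $n \ge 2$ leaves.
Each of its $2n-2$ edges $e$ has a length $t_e > 0$.
Under the model with transition rate $\mu > 0$, the root receives a uniform state in $\{0,1\}$, and the state flips across edge $e$ with probability $(1 - e^{-2\mu t_e})/2$.
The root state and the flip indicators $\xi_e$ are mutually independent.
We observe the vector $\mb{Y} \in \{0,1\}^n$ of states at the leaves.
Its distribution is
\begin{equation}
P_\mu(\mb{y}) = \frac12 \sum_{x} \prod_{e = (u,v)} \frac{1 + (-1)^{x_u + x_v} e^{-2\mu t_e}}{2},
\label{eqn:lik}
\end{equation}
where the sum is over all assignments $x$ of states to the nodes that agree with $\mb{y}$ at the leaves.
We write $\Ef_\mu$ for expectation under rate $\mu$.

The first lemma is a one-sided version of the Lipschitz bound in \citet[Lemma 4]{ho2019}.

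\begin{lemma}[Lowering the rate]
If $0 < \nu \le \mu$, then $P_\mu(\mb{y}) \le (\mu/\nu)^{2n} P_\nu(\mb{y})$ for every $\mb{y}$.
\label{lem:rate}
\end{lemma}

\begin{proof}
As functions of $\mu$, the quantity $1 + e^{-2\mu t}$ is decreasing, and $1 - e^{-2\mu t}$ is concave and vanishes at $0$.
Hence $1 \pm e^{-2\mu t} \le (\mu/\nu)(1 \pm e^{-2\nu t})$ for either sign.
Apply this to the $2n-2$ factors of each product in \eqref{eqn:lik}.
\end{proof}

\section{Convergence of the MLE of the transition rate}
\label{sec:main}

The true rate $\mu^*$ lies in a known interval $[\ul\mu, \ol\mu] \subset (0,\infty)$.
The MLE $\hat\mu = \hat\mu(\mb{Y})$ is a maximizer of $P_\mu(\mb{Y})$ over this interval, with ties broken by any fixed rule.

Fix $0 < \ul d \le \ol d < \infty$.
We say that $\tree$ has $m$ \emph{separated pairs} if there are $m$ pairs of leaves whose connecting paths are edge-disjoint and have lengths in $[\ul d, \ol d]$.
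The two conditions of \citet{ho2019} are the following.

\begin{assumption}
For some $\gamma \in [1,2)$, we have $\sum_e f(\mu t_e)^2 = O(n^\gamma)$, where $f(x) = \max\{\log 2, -\log(1 - e^{-2x})\}$.
\label{assump:length}
\end{assumption}

\begin{assumption}
For some constant $c > 0$, the tree has $m \ge cn$ separated pairs.
\label{assump:pairs}
\end{assumption}

\noindent
Their Theorem 1 says that under both assumptions, for every $\delta > 0$ and every $\alpha$ with $\max\{\log 2/\log(3/2), \gamma\} < \alpha < 2$, there is a constant $C$, independent of $n$, such that
\begin{equation}
|\hat\mu - \mu^*| \le C\,\frac{\sqrt{\log n}}{n^{(2-\alpha)/6}}
\label{eqn:original}
\end{equation}
with probability at least $1-\delta$.
We prove this through an explicit bound, stated in terms of
\[
\kappa = \ul d\, e^{-2 \ol\mu \ol d} \qquad \text{and} \qquad r = \ol\mu / \ul\mu .
\]

\begin{thm}
Suppose that $\tree$ has $m \ge 1$ separated pairs, and let $\delta \in (0,1)$.
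With probability at least $1-\delta$,
\begin{equation}
|\hat\mu - \mu^*| \le \frac{1}{\kappa} \sqrt{\frac{2 \log(12 n r/\delta)}{m}} + \frac{\ul\mu}{2n}.
\label{eqn:main}
\end{equation}
Under Assumption \ref{assump:pairs}, the right side is at most $C\sqrt{\log n / n}$, where $C$ depends only on $\delta, c, \ul d, \ol d, \ul\mu, \ol\mu$.
In particular, \eqref{eqn:original} holds for all $n \ge 2$ and all $\alpha \in (0,2)$, with or without Assumption \ref{assump:length}.
\label{thm:main}
\end{thm}

The idea is to follow one statistic, the fraction $D$ of separated pairs whose two species differ.
Under rate $\mu$, it concentrates around a strictly increasing function $g(\mu)$ (Lemma \ref{lem:contrast}), so $D$ is close to $g(\mu^*)$.
Now round $\hat\mu$ down to a point $\tilde\mu$ of a grid with $O(n)$ points.
By Lemma \ref{lem:rate}, the data are at least a third as likely under $\tilde\mu$ as under $\mu^*$.
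They can therefore only rarely be atypical for $\tilde\mu$, and so $D$ is close to $g(\tilde\mu)$ as well.
This forces $\tilde\mu$ to be close to $\mu^*$.

\subsection{Concentration of phylogenetic contrasts}

Let $(i_k, j_k)_{k=1}^m$ be the separated pairs, and let $d_k$ be the length of the path $p_k$ from $i_k$ to $j_k$.
Define
\[
D(\mb{y}) = \frac1m \sum_{k=1}^m (y_{i_k} - y_{j_k})^2, \qquad
g(\mu) = \Ef_\mu[D(\mb{Y})], \qquad
B_\mu(s) = \{\mb{y} : |D(\mb{y}) - g(\mu)| \ge s\}.
\]
The terms of $D$ are the squared contrasts of \citet[Lemma 5]{ho2019}.

\begin{lemma}
For all $\mu, \nu \in [\ul\mu, \ol\mu]$ and $s \ge 0$,
\[
P_\mu(B_\mu(s)) \le 2 e^{-2ms^2} \qquad \text{and} \qquad |g(\mu) - g(\nu)| \ge \kappa |\mu - \nu|.
\]
\label{lem:contrast}
\end{lemma}

\begin{proof}
The variable $Z_k = (Y_{i_k} - Y_{j_k})^2$ is the parity of $\sum_{e \in p_k} \xi_e$.
The paths share no edge, so the $Z_k$ are independent.
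The first claim is then the inequality of \citet{hoeffding1963}: an average of $m$ independent $[0,1]$-valued variables differs from its mean by $s$ or more with probability at most $2e^{-2ms^2}$.
For the second claim,
\[
1 - 2\,\Ef_\mu[Z_k] = \prod_{e \in p_k} \Ef_\mu\big[(-1)^{\xi_e}\big] = e^{-2\mu d_k},
\]
so $g'(\mu) = \frac1m \sum_k d_k e^{-2\mu d_k} \ge \kappa$ on $[\ul\mu, \ol\mu]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $G$ be the set of integer multiples of $\ul\mu/(2n)$ in $[\ul\mu, \ol\mu]$.
Then $\ul\mu \in G$ and $|G| \le 2nr - 1$.
Let $\tilde\mu(\mb{y})$ be the largest point of $G$ not exceeding $\hat\mu(\mb{y})$.
We have $0 \le \hat\mu - \tilde\mu \le \ul\mu/(2n)$, and hence $(\hat\mu/\tilde\mu)^{2n} \le (1 + \frac{1}{2n})^{2n} < 3$.
By the definition of the MLE and Lemma \ref{lem:rate},
\begin{equation}
P_{\mu^*}(\mb{y}) \le P_{\hat\mu(\mb{y})}(\mb{y}) \le 3 P_{\tilde\mu(\mb{y})}(\mb{y}) \qquad \text{for every } \mb{y}.
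\label{eqn:change}
\end{equation}

Take $s = \sqrt{\log(12nr/\delta)/(2m)}$ and write $B_\mu$ for $B_\mu(s)$.
Lemma \ref{lem:contrast} gives $P_\mu(B_\mu) \le \delta/(6nr)$ for each $\mu \in [\ul\mu, \ol\mu]$.
Splitting according to the value of $\tilde\mu$ and using \eqref{eqn:change}, we get
\[
P_{\mu^*}\big(\mb{Y} \in B_{\tilde\mu(\mb{Y})}\big)
= \sum_{\nu \in G} \ \sum_{\mb{y} \in B_\nu :\, \tilde\mu(\mb{y}) = \nu} P_{\mu^*}(\mb{y})
\le 3 \sum_{\nu \in G} P_\nu(B_\nu)
\le \frac{3|G|\,\delta}{6nr}.
\]
Since $3|G| + 1 \le 6nr$, with probability at least $1 - \delta$ the vector $\mb{Y}$ lies in neither $B_{\tilde\mu(\mb{Y})}$ nor $B_{\mu^*}$.
In that case, by Lemma \ref{lem:contrast},
\[
\kappa |\tilde\mu - \mu^*| \le |g(\tilde\mu) - D(\mb{Y})| + |D(\mb{Y}) - g(\mu^*)| < 2s.
\]
Adding the rounding error $\ul\mu/(2n)$ gives \eqref{eqn:main}.

Finally, for $n \ge 2$ we have $\log(12nr/\delta) \le \log_2(24r/\delta) \log n$ and $1/(2n) \le \sqrt{\log n/n}$.
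When $m \ge cn$, we may therefore take $C = \kappa^{-1}\sqrt{2\log_2(24r/\delta)/c} + \ul\mu$.
The bound \eqref{eqn:original} follows because $(2-\alpha)/6 < 1/2$.
\qed

\section{Applications}
\label{sec:app}

The proof of the theorem of \citet{ho2019} is now complete.
This section gives two further uses of the argument.
The first answers a question from their Discussion, namely whether the two assumptions are necessary for consistency.

\begin{thm}[Trees with few separated pairs]
The MLE is consistent along any sequence of trees with $m$ separated pairs such that $m/\log n \to \infty$.
Some such sequences violate both Assumption \ref{assump:length} and Assumption \ref{assump:pairs}.
\label{thm:few}
\end{thm}

\begin{proof}
The first claim follows from \eqref{eqn:main}.
For the second, let $n \ge 4$ and take a tree with $\lfloor \sqrt n \rfloor$ marked cherries (pairs of sibling leaves).
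Give length $1$ to the pendant edges of these cherries, length $n$ to the other pendant edges, and length $e^{-n}$ to the internal edges.
The marked cherries are separated pairs with $\ul d = \ol d = 2$.
Assumption \ref{assump:length} fails because $f(\mu e^{-n}) \ge n - \log(2\mu)$.
Assumption \ref{assump:pairs} fails for every choice of $\ul d$ and $\ol d$, because once $n > \ol d$, only the $2\lfloor \sqrt n \rfloor$ marked leaves can belong to a separated pair.
\end{proof}

Next, we remove the logarithm from Theorem \ref{thm:main}.
The following lemma, proved in Appendix \ref{sec:proof}, allows a coarser grid.

\begin{lemma}[Curvature bound]
For every $\mb{y}$ and $\mu > 0$, we have $\frac{\partial^2}{\partial\mu^2} \log P_\mu(\mb{y}) \ge -2n/\mu^2$.
\label{lem:curvature}
\end{lemma}

\begin{thm}[Root-$n$ rate]
Under Assumption \ref{assump:pairs}, there is a constant $C$, depending only on $c, \ul d, \ol d, \ul\mu, \ol\mu$, such that for every $\delta \in (0,1)$,
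\[
|\hat\mu - \mu^*| \le C \sqrt{\frac{\log(2/\delta)}{n}}
\]
with probability at least $1-\delta$.
\label{thm:rootn}
\end{thm}

\begin{proof}
Put $h = \ul\mu/\sqrt n$.
Let $G$ now consist of $\ul\mu$, $\ol\mu$, and the points of $\mu^* + h\mathbb{Z}$ between them, and let $\tilde\mu$ again be the largest point of $G$ not exceeding $\hat\mu$.
If $\hat\mu$ is an endpoint of the interval, then $\tilde\mu = \hat\mu$.
Otherwise the log-likelihood has derivative zero at $\hat\mu$, so Taylor's theorem and Lemma \ref{lem:curvature} give
\[
\log P_{\tilde\mu}(\mb{y}) \ge \log P_{\hat\mu}(\mb{y}) - n h^2/\ul\mu^2 = \log P_{\hat\mu}(\mb{y}) - 1.
\]
Thus \eqref{eqn:change} holds in both cases.

Fix $\nu \in G$, and set $s = \kappa|\nu - \mu^*|/2$ and $a = c\kappa^2/4$.
Since $|g(\nu) - g(\mu^*)| \ge 2s$, every $\mb{y}$ lies in $B_{\mu^*}(s)$ or in $B_\nu(s)$.
By \eqref{eqn:change} and Lemma \ref{lem:contrast},
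\[
P_{\mu^*}(\tilde\mu = \nu) \le P_{\mu^*}(B_{\mu^*}(s)) + 3P_\nu(B_\nu(s)) \le 8 e^{-2an(\nu - \mu^*)^2}.
\]
Therefore
\[
\Ef_{\mu^*}\big[e^{an(\tilde\mu - \mu^*)^2}\big] \le 8 \sum_{\nu \in G} e^{-an(\nu - \mu^*)^2} \le 16 + 8\sum_{j \in \mathbb{Z}} e^{-a \ul\mu^2 j^2} =: K,
\]
and $K$ does not depend on $n$.
By Markov's inequality, $|\hat\mu - \mu^*| \le \sqrt{\log(K/\delta)/(an)} + \ul\mu/\sqrt n$ with probability at least $1-\delta$, which gives the result.
\end{proof}

\section{Discussion}

The proof of Theorem \ref{thm:main} uses two facts about the model: a small decrease in the rate cannot reduce the likelihood by much, and one statistic concentrates around a value that determines the rate.
The change of measure \eqref{eqn:change} connects them.
It replaces the rerooting, the approximate factorization, the separator theorem, the variance induction and the Kullback-Leibler estimates of the original argument.

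It also shows why short edges do no harm.
Cutting the tree at an edge of small length $t$ can change the log-likelihood by about $\log(1/t)$, and Assumption \ref{assump:length} served to control these changes.
Here the tree is never cut.
We only compare the probability of the same data under two rates, and the comparison in Lemma \ref{lem:rate} is uniform in the edge lengths.

As in \citet{ho2019}, the tree and the interval $[\ul\mu, \ol\mu]$ are taken to be known.
We have not tried to optimize the constants, and we do not claim that the condition $m/\log n \to \infty$ is necessary for consistency.

\appendix

\section{Proof of Lemma \ref{lem:curvature}}
\label{sec:proof}

Each factor in \eqref{eqn:lik} equals $e^{-\mu t}\cosh(\mu t)$ or $e^{-\mu t}\sinh(\mu t)$, where $t$ is the length of the edge.
The second derivatives of their logarithms with respect to $\mu$ are, respectively,
\[
\frac{t^2}{\cosh^2(\mu t)} \ge 0 \qquad \text{and} \qquad -\frac{t^2}{\sinh^2(\mu t)} \ge -\frac{1}{\mu^2}.
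\]
Hence $P_\mu(\mb{y}) = \sum_x e^{\phi_x(\mu)}$ with $\phi_x''(\mu) \ge -2n/\mu^2$ for each $x$.
The weights $w_x = e^{\phi_x(\mu)}/P_\mu(\mb{y})$ sum to one.
Differentiating twice, as in the missing-information identity of \citet{louis1982}, gives
\[
\frac{\partial^2}{\partial\mu^2} \log P_\mu(\mb{y}) = \sum_x w_x \phi_x'' + \bigg[\sum_x w_x (\phi_x')^2 - \Big(\sum_x w_x \phi_x'\Big)^2\bigg].
\]
The first sum is at least $-2n/\mu^2$, and the bracket is a variance, so it is nonnegative.
\qed

\end{document}
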